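# Separation Versus Manipulability in Task-Space Consensus: An Exact Jacobian Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive kinematic controller of Wang and Xie is designed to achieve task-space consensus whenever the joint servo errors are bounded and square-integrable. The reciprocal of its integral gain $\alpha$ measures manipulability. We determine how far the servo hypothesis can be weakened for motions that avoid singularities. Over all constant delays and all rooted digraphs of weighted in-degree at most $w$, the answer is governed by an explicit margin $\delta^\ast$ for the relative error of the estimated Jacobian. Under a simple condition on the gains, $\delta^\ast=\alpha/(\alpha+2w)$. Below the margin, every vanishing servo error is tolerated. Above it, two initially calibrated robots can be kept from consensus by a servo error under any slowly decreasing envelope that is not square-integrable. With a fixed Jacobian estimate, no linear time-invariant task-space outer loop with the same nominal protocol and manipulability has a margin above $\alpha/(\alpha+2w)$. At infinite manipulability, square-integrability suffices if the relative error is at most one. For every larger bound the original consensus theorem is false: two Cartesian robots with perfect servos can run away. A joint-space estimate of the servo error removes the trade-off for all error bounds below one.

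## I. Introduction

Networks of robots that agree on an end-effector position arise in teleoperation and cooperative handling. Their controllers have to tolerate model errors while letting a human operator move the agreed position.

Earlier work falls into two groups. The first treats delays and dynamic uncertainty, using passivity [1], adaptation [2], and an integral action that fixes the consensus value [3]. The second treats kinematic uncertainty, using a fixed approximate Jacobian [4], an adaptive one [5], or a design that separates the kinematic loop from the joint servo [6].

Wang and Xie [7] join the two lines. Their separation theorem asks only that the velocity error of the servo lie in $\mathcal L_2\cap\mathcal L_\infty$. They identify the reciprocal of an integral gain $\alpha\ge0$ as the manipulability of the network, which is infinite at $\alpha=0$. Infinite manipulability is developed further, in joint space, in [8].

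These results leave open whether square-integrability is needed, and what manipulability costs in robustness. It is classical that small disturbances can cause drift and bursting in gradient adaptive loops [9], [10], and that delay-independent stability is a frequency-wise gain condition [11], [12]. We use both ideas. To our knowledge, the threshold below and its dependence on manipulability are new.

Let $\delta$ bound the relative error of the estimated Jacobians, and let $w$ bound the weighted in-degrees. Our contributions are as follows.

1. We find the exact margin $\delta^\ast$ of the controller of [7], uniform over graphs and constant delays. For $\delta<\delta^\ast$, the servo errors need only vanish (Theorem 1). For $\delta>\delta^\ast$, even errors of size $1/\sqrt{t\log t}$ can destroy consensus (Theorem 2).
2. For $\alpha=0$, we prove that square-integrability suffices when $\delta\le1$. For every $\delta>1$ we give a counterexample to Theorems 1 and 2 of [7] (Theorem 3).
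3. We show that a linear task-space outer loop with a fixed estimate, the standard nominal protocol and manipulability $\mu$ has margin at most $1/(1+2w\mu)$ (Theorem 4). The controller of [7] attains this value for suitable observer gains. One further use of the joint encoders escapes the bound (Theorem 5).

As in [7], the positive results assume that singularities are avoided. The counterexamples satisfy this assumption.

## II. Preliminaries

### A. Graph Theory

Robot $i$ listens to robot $j$ with weight $w_{ij}\ge0$ and constant delay $T_{ij}\ge0$. Throughout, the graph has a directed spanning tree and $\sum_jw_{ij}\le w$, where $w>0$. Let $\gamma\ge0$ be the left null vector of the Laplacian with $\sum_i\gamma_i=1$. With $p$ the Laplace variable, put

$$L(p)=\operatorname{diag}\Big[\sum_jw_{ij}\Big]-\big[w_{ij}e^{-pT_{ij}}\big],\qquad G(p)=p\,[pI+L(p)]^{-1},\qquad c=\sum_{i,j}\gamma_iw_{ij}T_{ij}.$$

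*Lemma 1 ([2], [3]):* In some half-plane $\operatorname{Re}p>-\kappa_0$ with $\kappa_0>0$, the only pole of $[pI+L(p)]^{-1}$ is a simple pole at $0$, with residue $1_n\gamma^T/(1+c)$.

Hence $G$ and $[G-G(0)]/p$ are *stable*: their impulse responses decay exponentially, apart from a Dirac term [13]. Stable systems preserve boundedness, square-integrability and convergence to zero. Kronecker products with $I_m$ are omitted, $\mathrm j=\sqrt{-1}$, and $C$ denotes a constant that may change from line to line.

### B. Kinematics and the Controller

Robot $i$ has task position $x_i=f_i(q_i)\in R^m$. Its Jacobian is linear in an unknown parameter vector, $J_i(q_i,\theta_i)\xi=Z_i(q_i,\xi)\theta_i$, and $\hat J_i=J_i(q_i,\hat\theta_i)$. The servo executes a command $\dot q_{r,i}$ with a locally bounded error $s_i=\dot q_i-\dot q_{r,i}$.

The controller of [7], with gains $\alpha\ge0$, $\beta,\lambda>0$ and $\Lambda_i>0$, is

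$$
\begin{aligned}
&\dot q_{r,i}=\hat J_i^{-1}u_i,\qquad u_i=\alpha\phi_i-e_i,\qquad e_i=\textstyle\sum_jw_{ij}[x_{o,i}-x_{o,j}(t-T_{ij})],\\
&\dot x_{o,i}=u_i-\beta\varepsilon_i-\lambda\sigma_i,\qquad \dot\phi_i=-\dot x_{o,i}-e_i,\qquad \dot\sigma_i=\varepsilon_i=x_{o,i}-x_i,\\
&\dot{\hat\theta}_i=-\Lambda_iZ_i^T(q_i,\dot q_{r,i})\varepsilon_i .
\end{aligned}\tag{1}
$$

Here $\phi_i(0)=\sigma_i(0)=0$, and $x_{o,i}(t)=0$ for $t<0$. Following [7, Remark 2], the last equation may be projected, in the metric $\Lambda_i^{-1}$, onto a compact convex set containing $\theta_i$. Projection increases neither the speed of $\hat\theta_i$ in that metric nor the derivative of its distance to any point of the set.

*Assumption 1:* The $f_i$ are smooth and the solution exists on $[0,\infty)$. Along it, $J_i^{-1}$ and $\hat J_i^{-1}$ are bounded, as are the coefficients of the linear map $\theta\mapsto J_i(q_i,\theta)$ and their derivatives in $q_i$.

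*Consensus* means $x_i-x_j\to0$ and $\dot q_{r,i}\to0$. If $s_i\to0$, it also gives $\dot x_i\to0$.

Define the relative Jacobian error, the task-space servo error and their combined effect by

$$\Delta_i=I-J_i\hat J_i^{-1},\qquad d_i=J_is_i,\qquad r_i=\Delta_iu_i-d_i.$$

Stacking the robots, we obtain $\dot x=(I-\Delta)u+d$ and

$$
\begin{aligned}
&\dot\varepsilon=-\beta\varepsilon-\lambda\sigma+r,\qquad \dot\sigma=\varepsilon,\qquad \dot\phi=-\alpha\phi+\beta\varepsilon+\lambda\sigma,\\
&\dot x_o=-e-\dot\phi,\qquad u=\alpha\phi-e .
\end{aligned}\tag{2}
$$

This system is linear and time-invariant with input $r$. Its transfer functions from $r$ to $\phi$ and to $u$ are

$$W(p)=\frac{\beta p+\lambda}{(p+\alpha)(p^2+\beta p+\lambda)},\qquad M(p)=W(p)\big[\alpha I+pL(pI+L)^{-1}\big].\tag{3}$$

Moreover, $x_o$ is the sum of $-G\phi$ and a free response. Each component of the free response tends exponentially to $x_c=\sum_i\gamma_ix_{o,i}(0)/(1+c)$.

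If $\Delta=0$ and $\alpha>0$, a constant $d_i$ therefore shifts the consensus value by $\gamma_id_i/[\alpha(1+c)]$. The operator acts on (1) only through the servo error, so this makes the manipulability index $1/\alpha$ precise.

## III. Exact Margin of the Separation Property

Define

$$\delta^\ast=\frac{1}{(\alpha+2w)\,\sup_{\omega\ne0}|W(\mathrm j\omega)|}.\tag{4}$$

For $\alpha=0$ we have $\delta^\ast=0$. For $\alpha>0$ we have $W(0)=1/\alpha$, so $\delta^\ast\le\alpha/(\alpha+2w)$. For $\omega\neq0$, the inequality $|W(\mathrm j\omega)|\le1/\alpha$ is equivalent to $\alpha^2(2\lambda-\omega^2)\le(\lambda-\omega^2)^2+\beta^2\omega^2$. Hence

$$\delta^\ast=\frac{\alpha}{\alpha+2w}\qquad\text{whenever}\quad 2\alpha^2\le\lambda\le\beta^2/2 .\tag{5}$$

### A. Below the Margin

*Theorem 1:* Let Assumption 1 hold, and let $\|\Delta_i(t)\|\le\delta<\delta^\ast$ for all $i$ and $t$. There are $C,\kappa>0$, depending only on $\alpha,\beta,\lambda,\delta$, the graph and the delays, such that

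$$|x_i(t)-x_c|+|u_i(t)|\le Ce^{-\kappa t}\big(|x(0)|+|x_o(0)|\big)+C\Big(\int_0^te^{-2\kappa(t-\tau)}|d(\tau)|^2d\tau\Big)^{1/2}.\tag{6}$$

In particular, $s\to0$ implies consensus at $x_c$.

*Proof:* We first bound $M$. Let $\mathcal C$ be a strongly connected component of the graph. Weight its vertices by a positive left null vector of the Laplacian of the induced subgraph, and use the resulting inner product.

Let $L_{\mathcal C}$ be the principal block of $L(\mathrm j\omega)$, where $\omega\ne0$, and let $e=L_{\mathcal C}y$. Extend $y$ by zero outside $\mathcal C$. Then $e_i=w_i(y_i-z_i)$, where $w_i=\sum_jw_{ij}$ and $z_i$ is a weighted mean of the numbers $e^{-\mathrm j\omega T_{ij}}y_j$. By convexity,

$$2\operatorname{Re}(\bar y_ie_i)=w_i\big(|y_i|^2-|z_i|^2+|y_i-z_i|^2\big)\ge\sum_{j\in\mathcal C}w_{ij}\big(|y_i|^2-|y_j|^2\big)+\frac{|e_i|^2}{w}.$$

The first terms on the right cancel in the weighted sum over $i$, as in the passivity argument of [1]. Thus $|e|^2\le2w\operatorname{Re}\langle y,e\rangle$.

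Now let $e=pL_{\mathcal C}(pI+L_{\mathcal C})^{-1}\phi$ with $p=\mathrm j\omega$. Then $e=L_{\mathcal C}y$ for $y=\phi-e/p$, and $\operatorname{Re}\langle y,e\rangle=\operatorname{Re}\langle\phi,e\rangle$. It follows that $|e|\le2w|\phi|$. The diagonal block of $M(\mathrm j\omega)$ belonging to $\mathcal C$ therefore has norm at most $1/\delta^\ast$.

The matrix $M$ is bounded and block triangular with respect to the components. Scaling the weights of successive components geometrically makes the off-diagonal blocks as small as we wish, and does not change $\|\Delta\|$. Also, $M$ is analytic in a half-plane containing the imaginary axis and vanishes at infinity there. So for some $\kappa>0$,

$$g=\sup_{\operatorname{Re}p\ge-\kappa}\|M(p)\|<1/\delta .$$

We take $\kappa$ smaller than the decay rates in (2).

We now use exponential weighting [14]. Write $\|y\|_t^2=\int_0^te^{2\kappa\tau}|y|^2d\tau$ and $X_0=|x(0)|+|x_o(0)|$. Then

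$$\|u\|_t\le CX_0+g\big(\delta\|u\|_t+\|d\|_t\big),$$

and hence $\|r\|_t\le C(X_0+\|d\|_t)$. The maps from $r$ to $x_o$, $\varepsilon$ and $u$ are stable and strictly proper. The Cauchy–Schwarz inequality, applied to their convolution integrals, gives (6). $\blacksquare$

### B. Above the Margin

Call $\rho$ a *slow envelope* if it is positive and nonincreasing, $\rho(t)\to0$, $\rho(t+1)/\rho(t)\to1$, and $\rho\notin\mathcal L_2$. An example is any positive multiple of $[(t+2)\log(t+2)]^{-1/2}$, which belongs to $\mathcal L_k$ for every $k>2$.

A *mirrored pair* consists of robots with kinematics $f$ and $-f$, where $f(q^\ast)=0$ at a nonsingular configuration $q^\ast$. They have equal gains and projection sets, weights $w_{12}=w_{21}=w$, and delays $T_{12}=T_{21}=T$. In the plane, these are two identical arms facing each other.

*Theorem 2:* Suppose that one of the following holds.

1. $\delta>\delta^\ast$, and $f(q)=\theta q$ on $R^2\cong\mathbb C$ with true value $\theta=1$. This is a Cartesian robot with unknown scale and rotation. The gain $\Lambda$ is arbitrary.
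2. $\alpha>0$, $\delta>\alpha/(\alpha+2w)$, and $f$ is any smooth kinematics as in Section II-B. The gain $\Lambda$ is sufficiently large.

Then there are a delay $T$, a projection set $\Theta$ and a constant $a_0>0$ with the following property. Start the mirrored pair in consensus and perfectly calibrated: $q_i(0)=q^\ast$, $x_{o,i}(0)=0$ and $\hat\theta_i(0)=\theta$. For every slow envelope $\rho$ there are piecewise continuous servo errors with $|s_i(t)|\le\rho(t)$ such that Assumption 1 holds, $\|\Delta_i(t)\|\le\delta$ for all $t$, and

$$\limsup_{t\to\infty}|x_1(t)-x_2(t)|\ge a_0 .$$

Two auxiliary results precede the proof. The first is essentially [7, Theorem 2] when $\alpha>0$. We also need the case $\alpha=0$ and the square-integrability of $\sigma$.

*Proposition 1:* Let Assumption 1 hold and $s\in\mathcal L_2\cap\mathcal L_\infty$. Suppose that $\alpha>0$, or that $\alpha=0$ and

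$$A(t)=cI+\sum_i\gamma_i\hat J_iJ_i^{-1}$$

has a bounded inverse. Then $\varepsilon$ and $\sigma$ are square-integrable and tend to zero, and consensus is reached. The condition on $A$ holds if $\|\Delta_i(t)\|\le1$ for all $i$ and $t$.

*Proof:* Put $\tilde\theta_i=\hat\theta_i-\theta_i$ and $V_i=\frac12(|\varepsilon_i|^2+\lambda|\sigma_i|^2+\tilde\theta_i^T\Lambda_i^{-1}\tilde\theta_i)$. Since $\Delta_iu_i=Z_i(q_i,\dot q_{r,i})\tilde\theta_i$,

$$\dot V_i\le-\beta|\varepsilon_i|^2-\varepsilon_i^Td_i .\tag{7}$$

Thus $\varepsilon\in\mathcal L_2\cap\mathcal L_\infty$, and $\sigma$ and $\hat\theta$ are bounded.

Up to a decaying term, $\dot x_o=-G\frac{\beta p+\lambda}{p+\alpha}\varepsilon$. By Lemma 1, $\dot x_{o,i}-v\in\mathcal L_2\cap\mathcal L_\infty$, where

$$v=0\quad(\alpha>0),\qquad v=-\frac{\lambda}{1+c}\sum_k\gamma_k\sigma_k\quad(\alpha=0).$$

So $u$, $\dot q$ and $\dot{\hat\theta}$ are bounded, and so are $E_i=\hat J_iJ_i^{-1}$ and $\dot E_i$. The command has two expressions, $u_i=\dot x_{o,i}+\beta\varepsilon_i+\lambda\sigma_i=E_i(\dot x_{o,i}-\dot\varepsilon_i-d_i)$. With $\equiv$ denoting equality modulo $\mathcal L_2$, they give

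$$v+\lambda\sigma_i\equiv E_i(v-\dot\varepsilon_i).\tag{8}$$

We use the following observation. Suppose that $y\equiv B\dot\varepsilon$, where $y,B,\dot B$ are bounded and $\dot y\in\mathcal L_2$. Integration by parts gives $\int_0^t|y|^2\le C+C(\int_0^t|y|^2)^{1/2}$, so $y\in\mathcal L_2$.

For $\alpha=0$, the $\gamma$-weighted sum of (8) reads $Av\equiv\sum_i\gamma_iE_i\dot\varepsilon_i$, and the observation gives $v\in\mathcal L_2$. In both cases (8) now reads $\lambda\sigma_i\equiv-E_i\dot\varepsilon_i$, so $\sigma\in\mathcal L_2$.

Since $\varepsilon$ and $\sigma$ have bounded derivatives, they tend to zero. So do $\dot\phi$, $\dot x_o$, $e$ and $u$. Hence $L(0)x_o\to0$, which gives consensus.

Finally, $\|\Delta_i\|\le1$ means $|E_iy-y|\le|E_iy|$ for all $y$, that is, $y^TE_iy\ge|y|^2/2$. Then $\|A^{-1}\|\le2$. $\blacksquare$

The second result is standard (cf. [11]).

*Lemma 2:* Let $h$ be analytic near $\mathrm j\omega_0$, with $|h(\mathrm j\omega_0)|>1$. For all large $T$, the function $1+h(p)e^{-pT}$ has a zero near $\mathrm j\omega_0$ with positive real part.

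*Proof:* Take a small closed disc around $\mathrm j\omega_0$ on which $|h|>1$, and an integer $k$ with $|2\pi k/T-\omega_0|\le\pi/T$. For large $T$, the map $p\mapsto[\log(-h(p))+2\pi\mathrm jk]/T$ is a contraction of the disc into itself. Its fixed point is the required zero. $\blacksquare$

*Proof of Theorem 2:* We may assume $\delta<1$. The servo error will repeatedly mistune the estimate, trigger a burst of fixed size, and wait for the burst to subside.

*Step 1: A destabilizing estimate.* For $\zeta\in\mathbb C$ put

$$N=w[1-\zeta(p+\alpha)W],\qquad D=N+p(1-\zeta\alpha W).$$

At $p=\mathrm j\omega\neq0$, with $y=\zeta W(\mathrm j\omega)$, expansion gives

$$|D|^2-|N|^2=\omega^2\big[1-2(\alpha+w)\operatorname{Re}y+\alpha(\alpha+2w)|y|^2\big].\tag{9}$$

For real $y$ the bracket equals $(1-\alpha y)(1-(\alpha+2w)y)$.

In case 1, choose $\omega_0\ne0$ with $\delta(\alpha+2w)|W(\mathrm j\omega_0)|>1$. Choose $|\zeta|<\delta$ so that $y$ is real and slightly above $1/(\alpha+2w)$ at $\omega_0$. Let $U=R^2$, and let $\Theta$ be the disc $\{\theta':|\theta'-1|\le\delta|\theta'|\}$. It contains $\bar\theta=1/(1-\zeta)$.

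In case 2, choose a real $\zeta\in(\alpha/(\alpha+2w),\delta)$ and a small $\omega_0\ne0$, so that $y$ is near $\zeta/\alpha$. Put $\bar\theta=\theta/(1-\zeta)$. Let $U$ be a closed ball around $q^\ast$ on which $f$ is a diffeomorphism. Let $\Theta$ be a thin compact convex neighbourhood of the segment $[\theta,\bar\theta]$. The estimate $k\theta$ gives $\Delta=(1-1/k)I$ at every configuration in $U$.

In both cases $\hat J$ is invertible and $\|\Delta\|\le\delta$ on $U\times\Theta$. The value $\bar\Delta$ of $\Delta$ at $(q^\ast,\bar\theta)$ has the eigenvalue $\zeta$, and $|D|<|N|$ at $\mathrm j\omega_0$. Moving $\omega_0$ slightly, we also have $D(\mathrm j\omega_0)\ne0$.

*Step 2: Reduction and choice of the delay.* Take $s_1=s_2$. By symmetry, the two robots have equal joint positions and estimates, and opposite task-space signals. We drop the index and follow robot 1. Since $J^{-1}$ is bounded on $U$, it suffices, after scaling $\rho$, to construct $d$ with $|d|\le\rho$.

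Equations (2) and (3) hold with $L$ replaced by $\ell(p)=w(1+e^{-pT})$. Let $X=(x_o,\varepsilon,\sigma,\phi)$, omitting $\phi$ if $\alpha=0$, and write $|X|_t=\sup_{[t-T,t]}|X|$. The function $p+\ell(p)$ has no zero with $\operatorname{Re}p\ge0$. Hence, for some $C_0,\kappa>0$,

$$|X|_t\le C_0e^{-\kappa(t-t')}|X|_{t'}+C_0\sup_{[t',t]}|r|,\qquad t\ge t'.\tag{10}$$

Call the loop closed by $r=\bar\Delta u$ the *frozen loop*. Its characteristic roots in $\operatorname{Re}p\ge0$ are the zeros of

$$(p+\ell)(1-\zeta M)=D+Ne^{-pT},$$

with $\zeta$ running over the eigenvalues of $\bar\Delta$. By Lemma 2, for all large $T$ there is $p_0$ with $\operatorname{Re}p_0>0$ and $\zeta M(p_0)=1$, for the $\zeta$ of Step 1.

The point $p=0$ is not a root, because $M(0)=1$ and $\|\bar\Delta\|<1$. Any other imaginary root makes the bracket in (9) vanish. That bracket is rational in $\omega$ and tends to $1$, so it has finitely many zeros. Since $D$ and $N$ have no common zero $\mathrm j\omega\ne0$, only countably many $T$ produce imaginary roots. Fix a large $T$ that produces none.

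*Step 3: Confinement.* The construction starts at a late time, before which $d=0$ and $X=0$. It then alternates between two kinds of phase.

In a mistuning phase we shall have $|X|\le C\rho$. A burst phase starts with $|X|_t\le C\rho$, and $d$ is nonzero during it for one time unit only. There (7) bounds $\varepsilon$ and $\sigma$, which drive the rest of $X$ through a stable system. So

$$|X|\le C\big(\rho(t_{\rm start})+\operatorname{diam}\Theta/\sqrt{\lambda_{\min}(\Lambda)}\big)$$

at all times. In case 2, a large $\Lambda$ and a late start keep $x=x_o-\varepsilon$ in a small ball inside $f(U)$, and hence keep $q$ inside $U$. In case 1 no restriction is needed. Thus Assumption 1 holds and $\|\Delta\|\le\delta$ throughout.

*Step 4: A burst.* Let $l^\ast\bar\Delta=\zeta l^\ast$, and fix a real unit vector $v_0$ with $l^\ast v_0\ne0$. We claim that there are $\eta,a,b\in(0,1)$ with the following property. Suppose that

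$$\|\Delta(t_0)-\bar\Delta\|\le\eta,\qquad |X|_{t_0}\le b\varrho,\qquad 0<\varrho\le a,\tag{11}$$

and that $d=\varrho v_0$ on $[t_0,t_0+1]$ and $d=0$ afterwards. Then $|X(t)|>a$ for some $t>t_0$.

Proposition 1 gives $X\in\mathcal L_2$ and $X\to0$. Suppose that $|X|\le a$ on $[t_0,\infty)$. Regard $X$ as a solution of the frozen loop with the additional input $g=(\Delta-\bar\Delta)u-d$. There are no imaginary roots, so the inverse of the characteristic matrix is $O(1/(1+|\omega|))$ on the imaginary axis. Plancherel's theorem, applied to $X$ truncated to $[t_0,t_1]$, gives

$$\|X\|_{\mathcal L_2[t_0,t_1]}\le C\big(|X|_{t_0}+|X|_{t_1}+\|g\|_{\mathcal L_2[t_0,t_1]}\big).$$

As long as $\|\Delta-\bar\Delta\|\le2\eta$ with $\eta$ small, the part of $g$ containing $u$ can be absorbed. We obtain

$$\|X\|_{\mathcal L_2[t_0,t_1]}\le C(\varrho+|X|_{t_1}),\tag{12}$$

with $C$ independent of $\eta,a,b$.

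On such an interval $q$ changes by $O(a)$. Since $|\dot{\hat\theta}|\le C|\varepsilon||u|$, the estimate changes by $O(a^2)$. If $a$ is small relative to $\eta$, then $\|\Delta-\bar\Delta\|$ never reaches $2\eta$. Letting $t_1\to\infty$ in (12) yields $\|u\|_{\mathcal L_2[t_0,\infty)}\le C\varrho$.

Take Laplace transforms from time $t_0$, denoted by a tilde, and evaluate them at $p_0$:

$$[I-M(p_0)\bar\Delta]\,\tilde u(p_0)=M(p_0)\,\tilde g(p_0)+O(b\varrho).$$

Multiplication by $l^\ast$ annihilates the left side, and $M(p_0)\ne0$. Therefore

$$\varrho\,|l^\ast v_0|\,\Big|\frac{1-e^{-p_0}}{p_0}\Big|\le C(\eta+b)\varrho .$$

This is false for small $\eta$ and $b$, which proves the claim.

*Step 5: Mistuning.* Put $S=I-J(q,\bar\theta)\hat J^{-1}$ and $P=\frac12(\hat\theta-\bar\theta)^T\Lambda^{-1}(\hat\theta-\bar\theta)$. Then

$$\dot P\le-\varepsilon^TSu .\tag{13}$$

Choose $\eta'>0$ such that $\|S\|<\eta'$ implies $\|\Delta-\bar\Delta\|\le\eta$ for $q$ near $q^\ast$.

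We can impose any input $r$ on (2) by setting $d=\Delta u-r$. For constant $S$ and $r=\operatorname{Re}(ve^{\mathrm j\omega t})$, the steady-state mean of $\varepsilon^TSu$ is

$$\tfrac12|W_\varepsilon|^2\operatorname{Re}(Q\,v^\ast Sv),\qquad W_\varepsilon=\frac{p}{p^2+\beta p+\lambda},\qquad Q=\frac{M}{W_\varepsilon},$$

evaluated at $p=\mathrm j\omega$. At large frequencies with $e^{-\mathrm j\omega T}=\pm\mathrm j$,

$$Q=\beta\,[\pm w-\mathrm j(\alpha+w)]/\omega+O(\omega^{-2}).$$

Fix two frequencies at which $\operatorname{Re}Q$ has opposite signs and $\operatorname{Im}Q\ne0$. Some unit vector $v\in\mathbb C^m$ has $|v^\ast Sv|\ge\|S\|/2$, and conjugating $v$ conjugates $v^\ast Sv$. So one of the two frequencies, with a suitable $v$, makes the mean at least $c_0\|S\|$. Here $c_0>0$ is independent of $S$.

We work in consecutive blocks $[t_k,t_k+\tau]$. Put $\varrho_k=c_1\rho(t_k)$, and suppose that

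$$|X|_{t_k}\le4C_0\varrho_k.\tag{14}$$

If $\|S(t_k)\|\ge\eta'$, apply the sinusoid selected for $S(t_k)$, with amplitude $\varrho_k$. By (10), $|X|+|d|\le C\varrho_k$ on the block, with $C$ independent of $\tau$. At late times $\rho(t_k+\tau)\ge\rho(t_k)/2$. So a small $c_1$ ensures $|d|\le\rho$, and a large $\tau$ ensures (14) for the next block.

Transients and incomplete periods contribute $O(\varrho_k^2)$ to $\int\varepsilon^TSu$, uniformly in $\tau$. The matrix $S$ varies by $O(\varrho_k+\tau\varrho_k^2)$ on the block. Fixing $\tau$ large, we obtain from (13), at all late times,

$$P(t_k)-P(t_k+\tau)\ge\varrho_k^2\big[c_0\eta'\tau-C-o(1)\big]\ge\varrho_k^2 .$$

Since $\sum_k\varrho_k^2=\infty$ and $P\ge0$, some block begins at a time $t_0$ with $\|S(t_0)\|<\eta'$. If $8C_0c_1\le b$, then (11) holds at that time with $\varrho=\rho(t_0+1)$.

*Step 6: Repetition.* Apply the pulse of Step 4 and then keep $d=0$. Both $X$ and $\dot X$ are square-integrable, so $t\mapsto|X|_t$ is too. Since $\rho\notin\mathcal L_2$, condition (14) holds at arbitrarily late times. Restart Step 5 at such a time after the burst. Repeating this cycle gives $\limsup|X|\ge a$.

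Because $d\to0$, (10) gives $\limsup|u|\ge a/C_0$. In $\dot x=(I-\Delta)u+d$, the first term has norm at least $(1-\delta)|u|$. By Step 3 it is Lipschitz in time, with a constant independent of $\rho$. So $x$ changes by a fixed amount on arbitrarily late intervals. Since $x_1-x_2=2x$, the theorem follows. $\blacksquare$

*Remark 1:* Under (5), with $\alpha>0$, the margin is attained by every robot model when $\Lambda$ is large. The harmful estimate is simply a common overestimate of all kinematic parameters. The margin is a worst case over delays, and a particular network may tolerate more. We do not decide the borderline $\delta=\delta^\ast$.

## IV. Infinite Manipulability

Theorems 1 and 2 of [7] assert consensus for all $\alpha\ge0$ and $\lambda>0$. Their proof passes $\varepsilon\in\mathcal L_2$ through the filter $(\beta p+\lambda)/(p+\alpha)$, which is not stable at $\alpha=0$. Proposition 1 closes this gap for $\delta\le1$. No larger bound is possible.

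*Theorem 3:* Let $\alpha=0$, $\delta>1$, and let $\beta,\lambda,w,\Lambda$ be any positive scalars. Consider two planar robots $x_i=q_i$ whose four Jacobian entries are unknown, with $\Lambda_i=\Lambda I$, $w_{12}=w_{21}=w$, no delay and $s_i\equiv0$. There is a nonempty open set of initial values $(x,x_o,\hat J)$ for which Assumption 1 holds, $\|\Delta_i(t)\|\le\delta$ for all $t$, and

$$x_1-x_2\to\chi_\infty\ne0,\qquad \dot x_1,\dot x_2\to v_\infty\ne0 .$$

Each estimate stays in the interior of a compact convex set of nonsingular matrices that contains the true Jacobian. Projection onto these sets therefore changes nothing.

*Proof:* Put $\chi=x_1-x_2$ and $B=(\hat J_1^{-1}+\hat J_2^{-1})/2$. The closed loop is

$$
\begin{aligned}
&u_1=-u_2=-w(\chi+\varepsilon_1-\varepsilon_2),\qquad \dot\chi=2Bu_1,\qquad \dot\sigma_i=\varepsilon_i,\\
&\dot\varepsilon_i=-\beta\varepsilon_i-\lambda\sigma_i+(I-\hat J_i^{-1})u_i,\qquad \dot{\hat J}_i=-\Lambda\varepsilon_i(\hat J_i^{-1}u_i)^T .
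\end{aligned}
$$

Thus $Y=(\chi,\varepsilon,\sigma)$ obeys $\dot Y=\mathcal A(\hat J)Y$, and $\dot{\hat J}$ is quadratic in $Y$. We work near the equilibrium

$$Y=0,\qquad \hat J_1=\begin{bmatrix}0&-R\\R&1\end{bmatrix},\qquad \hat J_2=\hat J_1^T,\tag{15}$$

where $R\ge1$ and $1+R^{-1}+R^{-2}<\delta$. There $\|\Delta_i\|<\delta$ and $B=\operatorname{diag}(R^{-2},0)$. Also $\det[(1-k)I+k\hat J_i]=1-k+k^2R^2>0$ for $k\in[0,1]$. Thin neighbourhoods of these two segments serve as the convex sets.

The sums $\varepsilon_1+\varepsilon_2$ and $\sigma_1+\sigma_2$ form a stable driven subsystem. The other eigenvalues of $\mathcal A$ are the roots of

$$p^3+(\beta+2w)p^2+(\lambda+2w\beta b)p+2w\lambda b,$$

where $b$ runs over the eigenvalues of $B$. This cubic is Hurwitz for $0<b\le1$. For $b$ near zero it has two stable roots and a simple root $\nu=-2wb+O(b^2)$. Differentiating $B$ at (15) gives

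$$d\nu=-wR^{-2}\,(d\hat J_1+d\hat J_2)_{11}.\tag{16}$$

Let $a$ denote the second component of $\chi$. At (15) this functional is a left null vector of $\mathcal A$. Let $Y_\ast(\hat J)$ be the eigenvector for $\nu$, normalized by $a=1$. Its components satisfy $\varepsilon_i=\nu\sigma_i$. At (15) they also satisfy

$$u_1=-u_2=[0,-w]^T,\qquad \hat J_i^{-1}u_i=v:=[-w/R,0]^T,\qquad \lambda\sigma_i=u_i-v.\tag{17}$$

We use the centre manifold theorem with its stable foliation [15], [16], in the following form. Suppose that all eigenvalues at an equilibrium of a smooth vector field are zero or have negative real part. Then there is a local invariant centre manifold, of any prescribed finite smoothness, containing all nearby equilibria. There is also a $C^1$ retraction $\pi$ onto it, whose derivative at the equilibrium is the spectral projection. The trajectory of a nearby point converges to that of its image under $\pi$, provided the latter stays sufficiently close to the equilibrium.

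Here the manifold has coordinates $(a,\hat J)$. It contains two families of equilibria, $\{Y=0\}$ and $\{\nu=0,\ Y=aY_\ast\}$. Its tangent spaces along the first family are invariant under the linearization, so $Y=aY_\ast(\hat J)+O(a^2)$ on it.

The reduced vector field vanishes on the hypersurface $\nu=0$, so its Taylor remainders in $a$ contain the factor $\nu$. Using (16) and (17), we obtain

$$\dot a=\nu a\,[1+O(a)],\qquad \dot{\hat J}=O(\nu a^2),\qquad \dot\nu=-\nu a^2\Big[\frac{2\Lambda w^3}{\lambda R^4}+o(1)\Big],$$

where $o(1)$ vanishes at (15).

Start close to (15) with $a>0$ and $\nu>0$. Both stay positive, $a$ increases, and $\frac{d}{dt}a^2+|\dot{\hat J}|\le-C\dot\nu$. The trajectory therefore stays close to (15) and converges to an equilibrium with $a>0$. At that equilibrium $\chi\ne0$, $\dot\chi=0$ and $\dot x_1=-w\hat J_1^{-1}\chi\ne0$.

It remains to meet the initial condition $\sigma=0$. Take $\chi=[0,h]^T$ and $\varepsilon=\sigma=0$, and subtract $h$ from the $(1,1)$ entry of each matrix in (15). The image of this point under $\pi$ has $a=h+o(h)$ and $\nu=2wR^{-2}h+o(h)$. Both are positive for small $h>0$, and they remain so for all nearby initial values. $\blacksquare$

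*Remark 2:* Under the torque controller of [7], exact initial dynamic parameters and $s_i(0)=0$ give $s_i\equiv0$. The example thus contradicts Theorem 1 of [7] at $\alpha=0$, as well as its Theorem 2. It uses an unbounded workspace and a large calibration error, so it does not conflict with the simulations reported there.

## V. Other Kinematic Controllers

We next ask whether a different observer could improve (5). A *linear task-space outer loop* is a finite-dimensional linear time-invariant system with inputs $x_i$ and $z_i$, where $z_i$ is the weighted mean of the received messages. Its outputs are $u_i$ and the message $x_{o,i}$. The joint position enters only through $\dot q_{r,i}=\hat J_i^{-1}u_i$.

We require that this system, closed around $\dot x=u+d$, be internally stable and satisfy

$$(p+w)x_o=wz+p\,\mathcal W(p)d,\qquad x=G_1(p)z+G_2(p)d,\qquad G_1(0)=I.\tag{18}$$

In words, the unperturbed messages follow the standard consensus protocol, and the robot follows a constant message. As in Section II, $\mathcal W(0)$ is the manipulability. Controller (1) with a fixed estimate has $\mathcal W=WI$.

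*Theorem 4:* Let two Cartesian robots, coupled with weight $w$, use the same outer loop satisfying (18). Suppose that either

1. $\mathcal W(0)$ is finite with an eigenvalue $\mu>0$, and $\delta>1/(1+2w\mu)$; or
2. $m\ge2$, $p\mathcal W(p)$ tends to an invertible matrix $\mathcal W_1$ as $p\to0$, and $\delta>0$.

Then there is a fixed estimate with $\|\Delta\|\le\delta$ such that, for every large common delay, the closed loop has a solution with exponentially growing disagreement.

*Proof:* The Jacobian error acts as the input $d=-\Delta u=-K\dot x$, where $K=\Delta(I-\Delta)^{-1}$. Hence $x=(I+pG_2K)^{-1}G_1z$ and $x_o=Hz$, with

$$H=\frac{wI-p^2\,\mathcal WK(I+pG_2K)^{-1}G_1}{p+w}.$$

In case 1, take $\Delta=\zeta I$ with $1/(1+2w\mu)<\zeta<\min(\delta,1)$. Then $K=kI$ with $2wk\mu>1$, and $H(\mathrm j\omega)$ has an eigenvalue

$$\frac{w+k\mu\omega^2+o(\omega^2)}{w+\mathrm j\omega}.$$

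In case 2, take $K=k\mathcal W_1^{-1}\Omega$, where $\Omega$ is a real matrix with eigenvalue $\mathrm j$. For small $k>0$ we have $\|\Delta\|\le\delta$, and $H(\mathrm j\omega)$ has an eigenvalue $[w+k\omega+o(\omega)]/(w+\mathrm j\omega)$.

In both cases the eigenvalue has modulus greater than one for small $\omega>0$. The eigenvalues of a rational matrix are locally analytic outside a finite set. Lemma 2 therefore gives a small $p_0$ with $\operatorname{Re}p_0>0$, and a vector $z_0\ne0$ with $H(p_0)e^{-p_0T}z_0=-z_0$.

The signals $z_1=-z_2=z_0e^{p_0t}$ then generate a solution with $x_1=-x_2$. Its position amplitude is nonzero because $G_1(p_0)$ is near $I$. Its real or imaginary part is the required solution. $\blacksquare$

By Theorem 1 and (5), the controller of [7] is therefore optimal in this class. The bound arises because such an outer loop cannot tell a Jacobian error from a push. The joint encoders can tell them apart. For $k,\beta>0$, consider

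$$
\begin{aligned}
&\hat s_i=k(q_i-q_{c,i}),\qquad \dot q_{c,i}=\dot q_{r,i}+\hat s_i,\qquad q_{c,i}(0)=q_i(0),\\
&\dot x_{o,i}=-e_i+\hat J_i\hat s_i,\qquad \dot q_{r,i}=\hat J_i^{-1}(\dot x_{o,i}+\beta\varepsilon_i).
\end{aligned}\tag{19}
$$

No velocity is measured. Feeding the servo error into the reference generator follows an idea of [8].

*Theorem 5:* Let Assumption 1 hold and $\|\Delta_i(t)\|\le\delta<1$, with any fixed or updated estimates. Under (19), $s\to0$ implies consensus. If also $s\in\mathcal L_1$, the consensus value is

$$x_c+\frac1{1+c}\sum_i\gamma_i\int_0^\infty\hat J_i\hat s_i\,dt .$$

The response to a root's servo error thus contains the pure integration that defines infinite manipulability in [7].

*Proof:* We have $\dot{\hat s}_i=k(s_i-\hat s_i)$, so $\hat s\to0$. The matrix $\hat J_i=(I-\Delta_i)^{-1}J_i$ is bounded. Lemma 1 then gives $\dot x_o\to0$, and hence $e\to0$. Furthermore,

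$$\dot\varepsilon_i=-\beta(I-\Delta_i)\varepsilon_i+\Delta_i\dot x_{o,i}-d_i,\qquad \varepsilon_i^T(I-\Delta_i)\varepsilon_i\ge(1-\delta)|\varepsilon_i|^2 .$$

So $\varepsilon\to0$, and consensus follows. If $s\in\mathcal L_1$, then $\hat s\in\mathcal L_1$, and the residue in Lemma 1 gives the limit. $\blacksquare$

## VI. Numerical Values

The simulations in [7] use $\beta=10$, $\lambda=25$, edge weight $0.5$ and three values of $\alpha$. Evaluating (4) for these gains, with $w=0.5$, gives the following margins.

| $\alpha$ | Manipulability $1/\alpha$ | Margin $\delta^\ast$ |
|---|---|---|
| $10$ | $0.1$ | $\approx0.83$ |
| $0.05$ | $20$ | $1/21$ |
| $0$ | $\infty$ | $0$ |

At $\alpha=0.05$, the destabilizing estimate in Theorem 2 need only exceed the true link lengths by slightly more than five percent.

## VII. Conclusion

In the controller of [7], separation and manipulability limit each other. Uniformly over rooted graphs of bounded weighted in-degree and over constant delays, the square-integrability hypothesis can be dropped below the margin (4) and cannot be dropped above it. The margin tends to zero as manipulability grows, and no linear task-space outer loop of the form (18) with a fixed estimate avoids this loss. At infinite manipulability a second threshold appears at relative error one, beyond which consensus can fail with perfect servos. Estimating the servo error in joint space restores tolerance of vanishing errors for every bound below one, while keeping the manipulability infinite.

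## References

[1] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*. Springer, 2006.

[2] E. Nuño, R. Ortega, L. Basañez, and D. Hill, "Synchronization of networks of nonidentical Euler-Lagrange systems with uncertain parameters and communication delays," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] C. C. Cheah, M. Hirano, S. Kawamura, and S. Arimoto, "Approximate Jacobian control for robots with uncertain kinematics and dynamics," *IEEE Trans. Robot. Autom.*, vol. 19, 2003.

[5] C. C. Cheah, C. Liu, and J.-J. E. Slotine, "Adaptive tracking control for robots with unknown kinematic and dynamic properties," *Int. J. Robot. Res.*, vol. 25, 2006.

[6] H. Wang, "Adaptive control of robot manipulators with uncertain kinematics and dynamics," *IEEE Trans. Autom. Control*, vol. 62, 2017.

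[7] H. Wang and Y. Xie, "Task-space consensus of networked robotic systems: Separation and manipulability," arXiv:1702.06265, 2017.

[8] H. Wang, "Towards manipulability of interactive Lagrangian systems," arXiv:1806.06723, 2018.

[9] B. Egardt, *Stability of Adaptive Controllers*. Springer, 1979.

[10] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[11] J. Chen and H. A. Latchman, "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[12] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, 2010.

[13] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[14] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

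[15] J. Carr, *Applications of Centre Manifold Theory*. Springer, 1981.

[16] S.-N. Chow, X.-B. Lin, and K. Lu, "Smooth invariant foliations in infinite dimensional spaces," *J. Differential Equations*, vol. 94, 1991.
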